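# A Short Proof of Root-$n$ Normality for a Modified TUBE Estimator under an Identification Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Biobanks linked to electronic health records (EHR) provide genetic markers together with noisy surrogates of a disease that is never observed directly. Liu, Wang and Hong (2024) proposed the three-stage estimator TUBE for this setting and stated that it is asymptotically normal at the parametric rate. We show that their theorem, with the prevalence as a free parameter, is true only vacuously, because its curvature assumption cannot hold. Moreover, smoothness alone does not identify the target, and their second stage can be inconsistent even in an identified model. We then prove the stated conclusion, for the same range of spline dimensions, for a modified estimator. The modification ties the prevalence to the fitted risk and puts the jumps of the second stage on a fixed grid. Besides regularity conditions and a convergent labeled fraction, the result needs an identification condition, which we verify for a class of partially linear models and a class of univariate models. The proof rests on one maximal inequality and one expansion of residuals.

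**Keywords**: EHR linked biobank data; Latent outcome; Composite likelihood; Identifiability; Sieve estimation.

## 1 Introduction

### 1.1 Background

Genetic studies based on EHR seldom have access to true disease status. They rely on billing codes and laboratory values for everyone, and on imperfect chart reviews for a few. Liu, Wang and Hong (2024), hereafter LWH, combine these sources through two spline-based composite likelihoods and then project the imputed disease status onto a logistic model. Their main result, Theorem 4, says that the spline steps do not affect the parametric rate of the projection. This paper determines in what form that result holds and gives a short proof.

### 1.2 Problem setup

Consider $N$ independent copies of $(Y,Y^*,X,G)$. The status $Y\in\{0,1\}$ is latent. The surrogates $X=(X_1,\dots,X_p)$ and the bounded covariate vector $G$, which includes an intercept, are always observed. The label $Y^*$ takes finitely many values and is observed for the first $n\le N$ subjects. Throughout,

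$$(Y^*,X)\perp G\mid Y, \tag{1}$$

and the dependence among $Y^*,X_1,\dots,X_p$ given $Y$ is arbitrary.

Let $g(x)=e^x/(1+e^x)$. Bars denote true values:

$$\bar\pi=g(\bar\gamma)=\Pr(Y=1\mid G),\qquad \bar m_j=g(\bar\zeta_j)=\Pr(Y=1\mid X_j),\qquad \bar\mu=\Pr(Y=1).$$

The target $\bar\beta$ solves $E[G\{Y-g(G^{\mathsf T}\beta)\}]=0$, whether or not the logistic model is correct. Put $\Sigma=E\{GG^{\mathsf T}g'(G^{\mathsf T}\bar\beta)\}$.

TUBE produces $\tilde\beta_0$ from the labeled subjects and $\tilde\beta_1$ from all subjects. Theorem 4 of LWH concerns a univariate risk score and a spline dimension $J$ with $N^{1/4}\ll J\ll N^{1/2}$. Under smoothness and curvature assumptions, it asserts that both estimators are consistent and that

$$\{\sqrt n(\tilde\beta_0-\bar\beta),\ \sqrt N(\tilde\beta_1-\bar\beta)\}\ \text{ converges weakly to a zero-mean Gaussian law.} \tag{2}$$

### 1.3 Related literature and our contribution

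The arXiv version of LWH states Theorem 4 without proof, after two limit theorems for the nuisance estimators and a pointer to general sieve theory (Chen, 2007). We know of no later proof.

Two known phenomena bear on the statement. First, a two-class mixture seen through two conditionally independent views is identified only up to a two-parameter family (Hall and Zhou, 2003; Henry, Kitamura and Salanié, 2014). One can restore identification through a logistic structure (Duan et al., 2021), a known error mechanism (Zhang et al., 2026), or further independent measurements (Egami and Shin, 2026). Second, nonparametric maximum likelihood can be inconsistent when mixing proportions vary across subjects (Ma and Wang, 2012).

We show that both phenomena affect TUBE. With the prevalence free, the hypotheses of Theorem 4 are contradictory (Proposition 1). Shrinking the parameter spaces does not rescue the original estimator (Proposition 3). **We therefore do not prove (2) non-vacuously for the original estimator.** Theorem 1 proves it for a modified estimator, under regularity conditions and an explicit identification condition, when $n/N$ has a limit in $[0,1]$. The theorem keeps the whole range of $J$, the misspecified logistic model, and arbitrary dependence among the surrogates.

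Two observations keep the proof short. By (1), every function of $X$ is a valid surrogate, so the first stage needs a rate but no limit theory. Also, the score equations and the imputed outcomes are both weighted sums of the same residuals, so one expansion handles both. The tools are standard: contraction (Maurer, 2016), peeling (van der Vaart and Wellner, 1996), and Riesz representers for sieve estimators (Shen, 1997; Chen, 2007).

## 2 The three-stage method and its modification

### 2.1 Overview and notation

Set $n_0=n$, $n_1=N$ and $t_s=\sqrt{n_s/N}$. Let $\mathbb P_s$ be the average over the first $n_s$ subjects, and let $P$ be expectation over a new subject with all estimates held fixed. Put $\mathbb G_s=\sqrt{n_s}(\mathbb P_s-P)$. We write $\|\cdot\|$ for the $L_2(P)$ norm and $|\cdot|$ for the Euclidean norm. Logarithms and quotients of vectors are taken entrywise.

Let $T$ be a continuous coordinate of $G$, such as a genetic risk score. Fix a compact interval $I$ and a bounded, possibly empty, vector $V$ of functions of $G$. Define

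$$\Gamma=\{f(T)1(T\in I)+b^{\mathsf T}V:\ f\in L_2(I),\ b\in\mathbb R^{\dim V}\}.$$

Let $\Gamma_N$ be the subspace in which $f$ is a spline of fixed degree on $J$ equal subintervals. The parameters range over the following sets.

- The logit $\gamma$ ranges over $\mathcal G\cap\Gamma_N$, where $\mathcal G\subset\Gamma$ is fixed, closed and bounded in the supremum norm. We write $\pi=g(\gamma)$.
- Each $\zeta_j$ ranges over a closed set $\mathcal Z_j$, bounded uniformly in $N$, in a linear space of functions of $X_j$ of dimension $O(J)$. We write $m_j=g(\zeta_j)$.
- For $s=0,1$, the parameter $\lambda_s=(\lambda_{s0},\lambda_{s1})$ is a pair of probability vectors with entries at least a fixed $\epsilon>0$. We write $q_s=(1-\pi)\lambda_{s0}+\pi\lambda_{s1}$.

Estimators are measurable maximizers over these sets.

### 2.2 Stage I: composite likelihood

Let $W_0$ be the indicator vector of the value of $Y^*$. The first criterion of LWH is

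$$\mathcal C=n\,\mathbb P_0W_0^{\mathsf T}\log q_0+N\sum_{j=1}^p\mathbb P_1\log R_j,\qquad R_j=\frac{m_j\pi}{\mu}+\frac{(1-m_j)(1-\pi)}{1-\mu}. \tag{3}$$

Our first modification is to maximize it subject to

$$\mu=(n\,\mathbb P_0\pi+Np\,\mathbb P_1\pi)/(n+Np). \tag{4}$$

Each M-step of their Algorithm 1 already satisfies (4) when the basis spans the constants. The output is the score $\hat\alpha=\sum_j\hat\zeta_j(X_j)$, which estimates $\bar\alpha=\sum_j\bar\zeta_j(X_j)$.

### 2.3 Stage II: refitting with the score

Fix a Lipschitz map $w$ from $\mathbb R$ into a probability simplex. An example is linear binning on a fixed grid, which divides a unit weight between the two neighboring grid points (Hall and Wand, 1996). Put $\hat W_1=w(\hat\alpha)$, $\bar W_1=w(\bar\alpha)$ and $\hat W_0=\bar W_0=W_0$. Let $(\tilde\gamma,\tilde\lambda_0,\tilde\lambda_1)$ maximize

$$\mathcal L=\sum_{s=0}^1 n_s\,\mathbb P_s\hat W_s^{\mathsf T}\log q_s. \tag{5}$$

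The true values are $\bar\lambda_{sy}=E(\bar W_s\mid Y=y)$.

The fixed map $w$ is our second modification. In the *original Stage II*, the grid consists of all observed scores, $\hat W_1$ indicates the subject's own score, and $\lambda_1$ is any pair of probability vectors on that grid.

### 2.4 Stage III: logistic projection

This stage is unchanged. Put $\nu_s=\pi\lambda_{s1}/q_s$, impute $\tilde Y_s=\tilde\nu_s^{\mathsf T}\hat W_s$, and let $\tilde\beta_s$ solve

$$\mathbb P_s\,G\{\tilde Y_s-g(G^{\mathsf T}\beta)\}=0,\qquad s=0,1. \tag{6}$$

## 3 Asymptotic analysis

We begin with the theorem as printed. Assumption 2 of LWH requires $E\,\mathcal C$ to be strongly concave along the segment between any two values of the Stage I parameter, of which $\mu$ is a coordinate.

**Proposition 1.**

*(a) If the parameter space contains two points that differ only in $\mu$, then Assumption 2 of LWH fails. For such a space their Theorem 4 holds vacuously.*

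*(b) Take any law satisfying (1) for which $\sup\bar\pi<1$, $\bar\beta$ exists and $\Sigma$ is nonsingular. There is another such law with the same distribution of $(Y^*,X,G)$ and a different $\bar\beta$. Its functions $\bar\pi$ and $\bar m_j$ are affine transforms of the original ones.*

Constraint (4) addresses (a). By (b), no estimator is consistent if these functions are only assumed smooth, so some identifying restriction is unavoidable. We use the following assumptions.

**Assumption 1** (regularity).

(a) The density of $T$ is bounded away from $0$ and $\infty$ on $I$. No $b\ne0$ makes $b^{\mathsf T}V$ almost surely equal to some $f(T)1(T\in I)$. For Lipschitz $\phi$, the map $u\mapsto E\{\phi(G,V)\mid T=u\}$ is Lipschitz on $I$, with constant at most a fixed multiple of that of $\phi$.

(b) The function $\bar\gamma$ lies in $\Gamma$ and has a Lipschitz $f$-component. The set $\mathcal G$ contains a supremum-norm neighborhood of $\bar\gamma$ in $\Gamma$. Each $\bar\zeta_j$ is uniformly within $O(1/J)$ of an element of $\mathcal Z_j$.

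(c) All entries of $\bar\lambda_0$ and $\bar\lambda_1$ exceed $\epsilon$, and $\bar\lambda_{11}\ne\bar\lambda_{10}$. The target $\bar\beta$ exists and $\Sigma$ is nonsingular.

**Assumption 2** (identification). There is a constant $C$ such that, for all $\gamma\in\mathcal G$ and $a,b\in\mathbb R$,

$$|a|+|b-1|\le C\,\|a+b\,g(\gamma)-\bar\pi\|. \tag{7}$$

**Remark 1.** Assumption 1 asks for Lipschitz functions where LWH ask for two derivatives. It adds lower bounds on a density and on cell probabilities, an interior true value, and an informative score. Assumption 2 is verified in Section 4.

**Remark 2.** Near $(a,b)=(0,1)$, condition (7) follows from curvature of the kind LWH assume. Take $\lambda_{sy}=\bar\lambda_{s0}+(a+by)(\bar\lambda_{s1}-\bar\lambda_{s0})$, so that $q_s-\bar q_s=(a+b\pi-\bar\pi)(\bar\lambda_{s1}-\bar\lambda_{s0})$. The population version of $\mathcal L/N$ then falls below its maximum by $O(\delta^2)$, where $\delta=\|a+b\pi-\bar\pi\|$. Strong concavity forces $\|\pi-\bar\pi\|=O(\delta)$, and hence $\|a+(b-1)\bar\pi\|=O(\delta)$. This gives (7) when $\bar\pi$ is not constant.

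**Theorem 1.** *Suppose that (1) and Assumptions 1 and 2 hold, that $n\to\infty$ with $n\le N$, and that $N^{1/4}\ll J\ll N^{1/2}$. Then the modified estimators of Section 2 satisfy $\tilde\beta_s-\bar\beta=O_p(n_s^{-1/2})$ for $s=0,1$. If also $n/N\to\rho\in[0,1]$, then (2) holds.*

The proof is in Appendix A, and the influence functions are given in (A12). The propositions are proved in Appendix B.

## 4 Examples

Assumption 2 holds whenever the model contains a constant shift of the log odds.

**Proposition 2.** *Let $(G',G'')$ be a random pair whose marginals have bounded densities with respect to the law of $G$. Suppose that $\bar\gamma\in\mathcal G$ and that, for each $\gamma\in\mathcal G$, the difference $\gamma(G'')-\gamma(G')$ is almost surely a constant $\sigma(\gamma)\ge\epsilon$. If $\bar\gamma(G')$ is not concentrated on two points, then Assumption 2 holds.*

In both examples below, take $\mathcal G=\{\gamma\in\Gamma:\|\gamma\|_\infty\le B,\ \sigma(\gamma)\ge\epsilon\}$ with $B>\|\bar\gamma\|_\infty$ and $\epsilon<\sigma(\bar\gamma)$. The sign of $\sigma$ settles which class is called $Y=1$. The density of $T$ is bounded away from $0$ and $\infty$ on its range.

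**Example 1** (partially linear risk). Let $G=(1,T,V^{\mathsf T})^{\mathsf T}$, with $T$ ranging over $I$. Let $V$ have nonsingular covariance and finitely many values, whose conditional probabilities given $T$ are Lipschitz and positive. Suppose $\bar\gamma=\bar f(T)+\bar b^{\mathsf T}V$, with $\bar f$ Lipschitz and nonconstant and $\bar b\neq0$. Choose values $v',v''$ of $V$ with $\bar b^{\mathsf T}(v''-v')>0$, and pair $(T,v')$ with $(T,v'')$. The simulations of LWH use a basis of this form.

**Example 2** (univariate risk). Let $G=(1,T)^{\mathsf T}$, with $T$ ranging over $[-1,1]$. Take $I=[-1,0]$ and $V=G\,1(T>0)$. Suppose $\bar\gamma$ is Lipschitz on $[-1,0]$ and affine with positive slope on $(0,1]$. Pair $T'$, uniform on $(0,1/2)$, with $T''=T'+1/2$.

Both examples satisfy Assumptions 1(a) and 2, and both allow the logistic model to be wrong. The next result shows that the original Stage II cannot be kept.

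**Proposition 3.** *There is a model with univariate $T$, satisfying (1) and Assumptions 1 and 2, in which the original Stage II is inconsistent. Specifically, for some $\delta>0$, the probability that $\tilde\beta_1$ exists and lies within $\delta$ of $\bar\beta$ or $-\bar\beta$ tends to zero, for every choice of $n$ and $J$. The same is true if Stage II is given the true $\bar\alpha$ and $\bar\gamma$.*

## 5 Discussion

The conclusion of LWH's main theorem holds once the model is identified and the second stage pools subjects with similar scores. The range $N^{1/4}\ll J\ll N^{1/2}$ is exactly the range in which the nuisance rate $\sqrt{J/N}+1/J$ is $o(N^{-1/4})$.

Our results concern maximizers of the criteria rather than EM iterates. We make no efficiency claim, and we do not treat growing grids, the bootstrap, or the ROC estimators of LWH.

## References

Chen, X. (2007). Large sample sieve estimation of semi-nonparametric models. *Handbook of Econometrics* 6B, 5549–5632.

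Duan, R., Ning, Y., Shi, J., Carroll, R. J., Cai, T. and Chen, Y. (2021). On the global identifiability of logistic regression models with misclassified outcomes. arXiv:2103.12846.

Egami, N. and Shin, S. (2026). Debiased inference for AI-generated data without gold-standard labels: identification via multiple imperfect measurements. arXiv:2608.18294.

Hall, P. and Wand, M. P. (1996). On the accuracy of binned kernel density estimators. *J. Multivariate Anal.* 56, 165–184.

Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.* 31, 201–224.

Henry, M., Kitamura, Y. and Salanié, B. (2014). Partial identification of finite mixtures in econometric models. *Quantitative Economics* 5, 123–144.

Liu, M., Wang, X. and Hong, C. (2024). A semiparametric approach for robust and efficient learning with biobank data. arXiv:2404.01191.

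Ma, Y. and Wang, Y. (2012). Efficient distribution estimation for data with unobserved sub-population identifiers. *Electron. J. Stat.* 6, 710–737.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251.

Shen, X. (1997). On methods of sieves and penalization. *Ann. Statist.* 25, 2555–2591.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhang, Y., Ma, Y., Cai, T., He, X. and Guerrier, S. (2026). Calibrated estimation and inference for semiparametric regression models. arXiv:2605.08656.

## Appendix A. Proof of Theorem 1

Constants, including those implicit in $\lesssim$ and $\asymp$, do not depend on $n$, $N$ or the parameter values. The quantities $\pi,m_j,\mu$ stay in a compact subset of $(0,1)$. Hence $q_s$ and $R_j$ are bounded away from $0$ and $\infty$, and have bounded derivatives in the parameter values. Put

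$$r=\sqrt{J/N}+1/J,\qquad\text{so that}\qquad r=o(N^{-1/4}),\quad \sqrt J\,r\to0 .$$

The functions $f(T)1(T\in I)$ form a closed subspace of $L_2(P)$. By Assumption 1(a), $\Gamma$ is therefore closed and $|b|+\|f\|_{L_2(I)}\lesssim\|\gamma\|$ on $\Gamma$. Equivalence of norms for polynomials on each knot interval then gives $\|\gamma\|_\infty\lesssim\sqrt J\|\gamma\|$ on $\Gamma_N$.

B-splines are nonnegative, sum to one and have supports of length $O(1/J)$. So every Lipschitz $f$ is uniformly within $O(1/J)$ of a spline. Let $\gamma_N\in\Gamma_N$ approximate $\bar\gamma$ in this way.

### A.1 A maximal inequality

**Lemma A1.** *Let $h=(h_1,\dots,h_k)$, with $k$ fixed, range over functions of an observation $O$, with $h_j-\bar h_j$ in a linear space of dimension $d_j$. Suppose $h$ and $\bar h$ take values in a closed convex set on which $\phi(O,\cdot)$ is Lipschitz, uniformly in $O$. Put $D(h)=\sum_j\sqrt{d_j}\,\|h_j-\bar h_j\|$. Then, for all $x>0$,*

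$$E\sup_{D(h)\le x}\big|\mathbb G_s\{\phi(O,h)-\phi(O,\bar h)\}\big|\lesssim x .$$

*In particular, at a random $\hat h$ this increment is $O_p(1)$ if $D(\hat h)=O_p(1)$, and $o_p(1)$ if $D(\hat h)=o_p(1)$.*

*Proof.* Maurer (2016, Corollary 4) shows that, for $L$-Lipschitz maps $\phi_i:\mathbb R^k\to\mathbb R$, any class of $\mathbb R^k$-valued functions $u$, and independent random signs,

$$E\sup_u\sum_i\varepsilon_i\phi_i(u(O_i))\le\sqrt2L\,E\sup_u\sum_{i,j}\varepsilon_{ij}u_j(O_i).$$

Extend $\phi(O,\cdot)$ to $\mathbb R^k$ by projecting onto the convex set, and adjoin $\bar h$ to the class. Symmetrize (van der Vaart and Wellner, 1996, Lemma 2.3.1) and apply the inequality with $u=h-\bar h$ to both signs of the increment.

Let $(e_l)$ be an orthonormal basis of the $j$th space. By Cauchy–Schwarz, the $j$th coordinate contributes at most a constant times

$$\frac{x}{\sqrt{d_jn_s}}\Big\{\sum_lE\Big(\sum_{i\le n_s}\varepsilon_{ij}e_l(O_i)\Big)^2\Big\}^{1/2}\le x .$$

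The last assertion follows from Markov's inequality. ∎

Below, $d_j=O(J)$ for $\gamma$, $\zeta_j$ and $\alpha$, after adjoining the true function to each space. For scalar parameters $d_j=1$.

### A.2 Rates

Let $Q_j$ be the product of the laws of $X_j$ and $G$.

**Lemma A2.** *The function $\bar\pi$ is not constant. For all $\gamma\in\mathcal G$ and all values of the other parameters,*

$$|\lambda_s-\bar\lambda_s|\lesssim\|q_s-\bar q_s\|+\|\gamma-\bar\gamma\|,\qquad \|\gamma-\bar\gamma\|\lesssim\|q_1-\bar q_1\|, \tag{A1}$$

$$\|\gamma-\bar\gamma\|+|\mu-\bar\mu|+\sum_j\|\zeta_j-\bar\zeta_j\|\lesssim\sum_j\|R_j-\bar R_j\|_{L_2(Q_j)}. \tag{A2}$$

*Proof.* Taking $\gamma=\bar\gamma$ in (7) shows that $1$ and $\bar\pi$ are linearly independent. The first bound in (A1) follows, because

$$q_s-\bar q_s=(1-\bar\pi)(\lambda_{s0}-\bar\lambda_{s0})+\bar\pi(\lambda_{s1}-\bar\lambda_{s1})+(\pi-\bar\pi)(\lambda_{s1}-\lambda_{s0}).$$

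By (7) and the triangle inequality,

$$\|\gamma-\bar\gamma\|+|a|+|b-1|\lesssim\|a+b\pi-\bar\pi\|. \tag{A3}$$

Choose a coordinate in which $\bar\lambda_{11}$ and $\bar\lambda_{10}$ differ. That coordinate of $q_1-\bar q_1$ is a fixed nonzero multiple of some $a+b\pi-\bar\pi$. This proves the second bound.

For (A2), let $\delta$ be its right side. Write $R_j=1+u_j(\pi-\mu)$, where $u_j=(m_j-\mu)/\{\mu(1-\mu)\}$. Some $\bar u_j$ is nonzero, since otherwise $\bar\alpha$ is constant and $\bar\lambda_{11}=\bar\lambda_{10}$. For this $j$, integrate $R_j-\bar R_j$ against $\bar u_j/\|\bar u_j\|^2$ over $X_j$. We obtain $\|b(\pi-\mu)-(\bar\pi-\bar\mu)\|\lesssim\delta$ for some $b$.

Now (A3) with $a=\bar\mu-b\mu$ gives $\|\gamma-\bar\gamma\|+|\mu-\bar\mu|\lesssim\delta$. Substituting back gives $\|u_j-\bar u_j\|\,\|\bar\pi-\bar\mu\|\lesssim\delta$ for every $j$, and hence $\|\zeta_j-\bar\zeta_j\|\lesssim\delta$. ∎

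**Lemma A3.** *We have*

$$\|\hat\alpha-\bar\alpha\|+\|\tilde\gamma-\bar\gamma\|+|\tilde\lambda_1-\bar\lambda_1|=O_p(r),\qquad |\tilde\lambda_0-\bar\lambda_0|=o_p(n^{-1/4}),\qquad \|\tilde\gamma-\bar\gamma\|_\infty=o_p(1).$$

*Proof.* One argument is applied first to Stage I and then to Stage II. Let $\mathbb M$ be the criterion minus its value at the true parameter, divided by $N$. Let $M$ be the same expression with $P$ in place of $\mathbb P_s$. In Stage II, treat the score $\alpha$ as a further argument, to be set equal to $\hat\alpha$. Define

$$d=\|\gamma-\bar\gamma\|+t_0|\lambda_0-\bar\lambda_0|+\begin{cases}|\mu-\bar\mu|+\sum_j\|\zeta_j-\bar\zeta_j\|&\text{in Stage I},\\ |\lambda_1-\bar\lambda_1|+\|\alpha-\bar\alpha\|&\text{in Stage II}.\end{cases}$$

We claim that, uniformly over feasible parameters,

$$-Cd^2-O_p(r)\,d\le M\le-cd^2+O_p(r)\,d. \tag{A4}$$

On compact subsets of $(0,\infty)$ we have $x-1-\log x\asymp(x-1)^2$. Since $E(\bar W_s\mid G)=\bar q_s$, this gives

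$$-P\,\bar W_s^{\mathsf T}\log(q_s/\bar q_s)\asymp\|q_s-\bar q_s\|^2. \tag{A5}$$

By (1), $\bar R_j$ is the density of $(X_j,G)$ with respect to $Q_j$. In the same way, therefore,

$$\frac{(Pm_j-\mu)(P\pi-\mu)}{\mu(1-\mu)}-P\log(R_j/\bar R_j)\asymp\|R_j-\bar R_j\|^2_{L_2(Q_j)},$$

where the first term equals $Q_j(R_j-\bar R_j)$. Here $|Pm_j-\mu|\lesssim d$. By (4) and Lemma A1, $|P\pi-\mu|\le N^{-1/2}\sum_s|\mathbb G_s\pi|=O_p(r)$ uniformly. Lemma A2 now gives (A4) for Stage I.

In Stage II we already know that $\|\hat\alpha-\bar\alpha\|=O_p(r)$. Replacing $\hat W_1$ by $\bar W_1$ thus changes $M$ by $O_p(r)d$, and (A4) follows from (A5) and (A1).

In both stages, $\mathbb M-M=N^{-1/2}\sum_st_s\mathbb G_s\phi_s$, where $\phi_s$ is Lipschitz and vanishes at the truth. For $\phi_s$ we have $D\lesssim\sqrt J\,d/t_s$. Lemma A1 therefore gives $E\sup_{d\le x}|\mathbb M-M|\lesssim rx$. Summing over $\{d\le r\}$ and the shells $\{2^{k-1}r<d\le2^kr\}$,

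$$E\sup\frac{|\mathbb M-M|}{r^2+r^{1/2}d^{3/2}}\lesssim1+\sum_{k\ge1}2^{k-3(k-1)/2}<\infty. \tag{A6}$$

The sieve approximants of the truth give a feasible point with $d=O_p(r)$. At that point $\mathbb M=O_p(r^2)$, by (A4) and (A6). Comparing the maximizer with it yields

$$(d/r)^2\le O_p(1)\{1+(d/r)^{3/2}\}.$$

Hence $d=O_p(r)$, which proves the first assertion. The third follows from $\|\tilde\gamma-\gamma_N\|_\infty=O_p(\sqrt J\,r)$.

Finally, $\tilde\lambda_0$ maximizes $\mathbb P_0W_0^{\mathsf T}\log q_0(\tilde\gamma,\cdot)$. Comparing it with $\bar\lambda_0$ and using (A5) and (A1),

$$|\tilde\lambda_0-\bar\lambda_0|^2\lesssim\|\tilde\gamma-\bar\gamma\|^2+n^{-1/2}\big|\mathbb G_0W_0^{\mathsf T}\log\{q_0(\tilde\gamma,\tilde\lambda_0)/q_0(\tilde\gamma,\bar\lambda_0)\}\big|.$$

The $\mathbb G_0$ term is $O_p(1)$ by Lemma A1, so $\tilde\lambda_0$ is consistent. By the same lemma that term is then $o_p(1)$, which proves the second assertion. ∎

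### A.3 Linearization

Put $\lambda^\circ_{sy}=P(\hat W_s\mid Y=y)$. Then $\lambda_0^\circ=\bar\lambda_0$ and $|\lambda^\circ_1-\bar\lambda_1|=O_p(r)$. By (1), whatever the value of $\hat\alpha$,

$$P(\hat W_s\mid G)=q_s(\bar\gamma,\lambda_s^\circ). \tag{A7}$$

We center at $\lambda^\circ$, which absorbs the Stage I error.

Let $\mathcal H$ be the Hilbert space of $v=(v_\gamma,v_0,v_1)$, where $v_\gamma\in\Gamma$ and each $v_s=(v_{s0},v_{s1})$ is a pair of vectors with zero sum. Its norm is given by $\|v\|^2=\|v_\gamma\|^2+|v_0|^2+|v_1|^2$. Define

$$\dot q_s[v]=t_s\bar\pi(1-\bar\pi)(\bar\lambda_{s1}-\bar\lambda_{s0})v_\gamma+(1-\bar\pi)v_{s0}+\bar\pi v_{s1},$$

$$H=\big(\sqrt N(\tilde\gamma-\bar\gamma),\ \sqrt n(\tilde\lambda_0-\lambda_0^\circ),\ \sqrt N(\tilde\lambda_1-\lambda_1^\circ)\big)\in\mathcal H.$$

By Lemma A3, $\|H\|=o_p(N^{1/4})$.

**Step 1: the residual expansion.** Let $a(G,\gamma,\lambda_s)$ be a vector function that is bounded and Lipschitz in the values $(\gamma,\lambda_s)$, uniformly in $G$, $n$ and $N$. Then

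$$\sqrt{n_s}\,\mathbb P_s\tilde a^{\mathsf T}(\hat W_s-\tilde q_s)=\mathbb G_s\bar a^{\mathsf T}(\bar W_s-\bar q_s)-P\bar a^{\mathsf T}\dot q_s[H]+o_p(1). \tag{A8}$$

To see this, split $\sqrt{n_s}\,\mathbb P_s=\mathbb G_s+\sqrt{n_s}P$. In the $\mathbb G_s$ part, Lemma A1 lets us replace the estimates by the true values, since $D=o_p(1)$. By (A7), the other part equals

$$\sqrt{n_s}\,P\tilde a^{\mathsf T}\{q_s(\bar\gamma,\lambda_s^\circ)-q_s(\tilde\gamma,\tilde\lambda_s)\}.$$

A Taylor expansion at the truth turns this into $-P\bar a^{\mathsf T}\dot q_s[H]$. The remainder is at most a constant times $\sqrt{n_s}\,(\|\tilde\gamma-\bar\gamma\|^2+|\tilde\lambda_s-\bar\lambda_s|^2+|\lambda_s^\circ-\bar\lambda_s|^2)=o_p(1)$.

**Step 2: the score equations.** Define

$$\langle v,v'\rangle=\sum_sP(\dot q_s[v]/\bar q_s)^{\mathsf T}\dot q_s[v'],\qquad Z(v)=\sum_s\mathbb G_s(\dot q_s[v]/\bar q_s)^{\mathsf T}\bar W_s .$$

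Let $v$ be deterministic and uniformly bounded, with $v_\gamma\in\Gamma_N$. By Lemma A3, the Stage II maximizer is interior with probability tending to one. On that event, the derivative of $\mathcal L$ in the direction $(N^{-1/2}v_\gamma,n^{-1/2}v_0,N^{-1/2}v_1)$ is zero.

This derivative is $\sum_s\sqrt{n_s}\,\mathbb P_s\tilde a_s^{\mathsf T}\hat W_s$, where $a_s$ is the expression $\dot q_s[v]/\bar q_s$ with the bars removed. The entries of its numerator sum to zero, so $a_s^{\mathsf T}q_s=0$. Thus (A8) gives

$$\langle v,H\rangle=Z(v)+o_p(1). \tag{A9}$$

The same holds for bounded $v$ whose $f$-component is uniformly Lipschitz. Indeed, spline approximation changes the left side by $O(\|H\|/J)=o_p(1)$ and changes $Z(v)$ by $O_p(1/J)$.

**Step 3: the imputed outcomes.** Since $\nu_s^{\mathsf T}q_s=\pi$, we have $\tilde Y_s=\tilde\pi+\tilde\nu_s^{\mathsf T}(\hat W_s-\tilde q_s)$. Fix a coordinate $G_l$ of $G$. Lemma A1 and a Taylor expansion give

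$$\sqrt{n_s}\,\mathbb P_sG_l(\tilde\pi-\bar\pi)=t_sPG_l\bar\pi(1-\bar\pi)H_\gamma+o_p(1).$$

Apply (A8) with $a=G_l\nu_s$, and put $\bar Y_s=\bar\nu_s^{\mathsf T}\bar W_s$. Using $PG_l\{\bar\pi-g(G^{\mathsf T}\bar\beta)\}=0$, we obtain

$$\sqrt{n_s}\,\mathbb P_sG_l\{\tilde Y_s-g(G^{\mathsf T}\bar\beta)\}=\mathbb G_sG_l\{\bar Y_s-g(G^{\mathsf T}\bar\beta)\}+A_{sl}(H)+o_p(1), \tag{A10}$$

where $A_{sl}(v)=PG_l\{t_s\bar\pi(1-\bar\pi)v_\gamma-\bar\nu_s^{\mathsf T}\dot q_s[v]\}$ is a bounded linear functional on $\mathcal H$.

**Step 4: the representer.** Apply (A1) at $(\bar\gamma+\tau v_\gamma,\bar\lambda_1+\tau v_1)$ and let $\tau\to0$. This gives $\|v_\gamma\|+|v_1|\lesssim\|\dot q_1[v]\|$ for bounded $v_\gamma$, and by density for all $v_\gamma\in\Gamma$. Linear independence of $1$ and $\bar\pi$ gives $|v_0|\lesssim\|\dot q_0[v]\|+\|v_\gamma\|$. Hence $\langle v,v\rangle\asymp\|v\|^2$, uniformly in $t_0\in[0,1]$.

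By the Riesz theorem, $A_{sl}=\langle v^{sl},\cdot\rangle$ for some $v^{sl}\in\mathcal H$. The form and the functional are polynomials in $t_0$, so $v^{sl}$ is bounded in norm and continuous in $t_0\in[0,1]$.

Write $v^{sl}_\gamma=f^*(T)1(T\in I)+b^{*\mathsf T}V$. Testing the representation against all $(f(T)1(T\in I),0,0)$ gives $E(\omega v^{sl}_\gamma+\chi\mid T)=0$ on $\{T\in I\}$. Here

$$\omega=\{\bar\pi(1-\bar\pi)\}^2\sum_{s'}t_{s'}^2\sum_k\frac{(\bar\lambda_{s'1k}-\bar\lambda_{s'0k})^2}{\bar q_{s'k}}\ge c>0,$$

and $\chi$ collects the terms that do not involve $v_\gamma^{sl}$. Both are smooth functions of $(G_l,\bar\pi)$. On $\{T\in I\}$ they are therefore bounded Lipschitz functions of $(G,V)$, uniformly in $t_0$. By Assumption 1(a),

$$f^*=-E(\omega\,b^{*\mathsf T}V+\chi\mid T)\big/E(\omega\mid T)$$

is uniformly bounded and Lipschitz. So (A9) applies to $v^{sl}$, and

$$A_{sl}(H)=Z(v^{sl})+o_p(1). \tag{A11}$$

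**Step 5: conclusion.** Equation (6) is the score equation of a concave function. By (A10) and (A11), its gradient at $\bar\beta$ is $O_p(n_s^{-1/2})$. Its Hessian does not involve the imputed outcomes, and converges uniformly near $\bar\beta$ to a continuous matrix function equal to $-\Sigma$ at $\bar\beta$. Hence $\tilde\beta_s$ exists with probability tending to one, and

$$\sqrt{n_s}(\tilde\beta_s-\bar\beta)=\Sigma^{-1}\Big[\mathbb G_sG\{\bar Y_s-g(G^{\mathsf T}\bar\beta)\}+\big(Z(v^{sl})\big)_l\Big]+o_p(1). \tag{A12}$$

The right side is $O_p(1)$, which proves the first assertion of the theorem.

Stacking $s=0,1$, the leading term has the form $\mathbb G_0\Phi_0+\mathbb G_1\Phi_1$. The functions $\Phi_0,\Phi_1$ depend on $(n,N)$ only through $t_0$, and do so continuously in $L_2(P)$. If $n/N\to\rho$, we may replace $t_0$ by $\sqrt\rho$ in them. The central limit theorem, applied to the independent blocks $i\le n$ and $i>n$, then gives (2). When $\rho=1$ the second block is negligible. ∎

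## Appendix B. Proofs of the propositions

**Proof of Proposition 1.** (a) The functions $1/\mu$ and $1/(1-\mu)$ are strictly log-convex, and so is any positive combination of them. Hence each $\log R_j$ in (3) is strictly convex in $\mu$. The other term of $\mathcal C$ does not involve $\mu$. So $E\,\mathcal C$ is strictly convex on the segment joining the two points, and cannot be concave there.

(b) Let $F_y$ be the law of $(Y^*,X)$ given $Y=y$. Keep the law of $G$ and, for $b>1$ close to $1$, set

$$\pi'=b\bar\pi,\qquad F_0'=F_0,\qquad F_1'=(1-1/b)F_0+F_1/b.$$

These define a law satisfying (1). Since $(1-\pi')F_0'+\pi'F_1'=(1-\bar\pi)F_0+\bar\pi F_1$, the law of $(Y^*,X,G)$ is unchanged. Bayes' rule gives $m_j'=\bar m_j+(b-1)\bar\mu(1-\bar m_j)/(1-\bar\mu)$.

By the inverse function theorem, the new target $\beta'$ exists and has a nonsingular Hessian. The intercept equation reads $Eg(G^{\mathsf T}\beta')=b\bar\mu\ne\bar\mu$, so $\beta'\neq\bar\beta$. ∎

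**Proof of Proposition 2.** Put $\delta=\|a+b\pi-\bar\pi\|$, and let primes denote evaluation at $G'$ and $G''$. Both $E(\pi''-\pi')$ and $E(\bar\pi''-\bar\pi')$ lie in a fixed interval $[c,1]$ with $c>0$, and

$$b\,E(\pi''-\pi')=E(\bar\pi''-\bar\pi')+O(\delta).$$

Thus $|a|+|b|\lesssim1+\delta$, which proves (7) when $\delta$ exceeds any fixed positive constant. For small $\delta$, the same identity gives $b>0$ and $b\asymp1$.

Let $z=\exp\bar\gamma(G')$, $\kappa=\exp\sigma(\gamma)$, $\bar\kappa=\exp\sigma(\bar\gamma)$, $a_0=-a/b$ and $a_1=(1-a)/b$. Up to errors of order $\delta$ in $L_2$,

$$\pi'=\frac{a_0+a_1z}{1+z},\qquad \pi''=\frac{a_0+a_1\bar\kappa z}{1+\bar\kappa z}.$$

Insert these into the identity $\pi''(1-\pi')=\kappa\pi'(1-\pi'')$ and clear denominators. The result is a quadratic in $z$ with $L_2$ norm $O(\delta)$. Its constant and leading coefficients are $(1-\kappa)a_0(1-a_0)$ and $\bar\kappa(1-\kappa)a_1(1-a_1)$.

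Since $1,z,z^2$ are linearly independent and $\kappa-1\ge\epsilon$, each of $a_0,a_1$ lies within $O(\delta)$ of $\{0,1\}$. As $a_1-a_0=1/b$ is positive and bounded away from zero, $a_0=O(\delta)$ and $a_1=1+O(\delta)$. This is (7). ∎

**Proof of Proposition 3.** Use Example 2 with $T$ uniform on $[-1,1]$ and $\bar\gamma=T$, so that $\bar\beta=(0,1)^{\mathsf T}$. Intersect $\mathcal G$ with $\{\|\gamma-\bar\gamma\|_\infty\le1/4\}$.

Let $p=1$. Give $X_1$ a smooth symmetric density on $[-1,1]$, with $\Pr(Y=1\mid X_1)=g(X_1)$. Let $Y^*$ be any label with positive conditional probabilities, and make $T,X_1,Y^*$ independent given $Y$. Let $\mathcal Z_1$ consist of the splines of a fixed positive degree that are bounded by $2$ and have slope at least $1/2$. Assumptions 1 and 2 hold, with $w$ the linear binning on $\{-1,1\}$ and $\epsilon$ small. The fitted scores are almost surely distinct.

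In the original Stage II, subject $i$ therefore contributes $\log\{(1-\pi_i)\lambda_{10i}+\pi_i\lambda_{11i}\}$ to the second term of (5). At a maximizer, suppose that $\tilde\gamma_i>\tilde\gamma_k$, $\tilde\lambda_{10i}>0$ and $\tilde\lambda_{11k}>0$. Choose $\kappa$ strictly between $\exp\tilde\gamma_k$ and $\exp\tilde\gamma_i$. Move a small mass $x$ of $\tilde\lambda_{11}$ from $k$ to $i$, and mass $\kappa x$ of $\tilde\lambda_{10}$ from $i$ to $k$. The two likelihood factors change by

$$x\{\tilde\pi_i-\kappa(1-\tilde\pi_i)\}>0\qquad\text{and}\qquad x\{\kappa(1-\tilde\pi_k)-\tilde\pi_k\}>0,$$

which contradicts maximality.

Hence there is a threshold $\tau$ such that $\tilde Y_1=1$ when $\tilde\gamma>\tau$ and $\tilde Y_1=0$ when $\tilde\gamma<\tau$. In particular,

$$\tilde Y_1=1(T>\tau)\qquad\text{whenever }|T-\tau|>1/4. \tag{B1}$$

Suppose $\tilde\beta_1$ lies within $\delta$ of $\pm\bar\beta$. Below, equalities and inequalities hold up to $O(\delta)+o_p(1)$. Equation (6) gives $\mathbb P_1\tilde Y_1=1/2$ and

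$$\mathbb P_1T\tilde Y_1\le E\,T\{g(T)-1/2\}\le ET^2/4=1/12 .$$

The first relation, (B1) and the Glivenko–Cantelli theorem force $|\tau|\le1/4$. Then (B1) gives

$$\mathbb P_1T\tilde Y_1\ge E\,T1(T>0)-E|T|1(|T|\le1/2)=1/4-1/8=1/8 .$$

For small $\delta$ the two bounds are incompatible with probability tending to one. The argument used only that the scores are distinct and that $\|\tilde\gamma-\bar\gamma\|_\infty\le1/4$, so it also applies when $\bar\alpha$ and $\bar\gamma$ are known. ∎
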